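# The optimal strong accuracy of smooth high resolution SDEs for first order methods with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dambrine, Dossal, Puig and Rondepierre showed that a gradient scheme with step size $h$ and additive Gaussian noise stays within $O(h)$ of a high resolution SDE, in $\mathrm L^2$ and on bounded time intervals. We determine how far this estimate can be improved when the data are smooth and the noise level is positive. The SDE is allowed to be any equation whose coefficients are smooth uniformly in $h$.

The best error has order $h^{3/2}$ when the scheme is driven by the Brownian increments, $h^{5/2}$ for adapted couplings, and $h^3\sqrt{\ln(1/h)}$ for arbitrary couplings. We identify the three optimal constants and construct one SDE that attains all of them. The constants are positive under explicit conditions: for the last two, the third derivative of the objective must not vanish identically along the gradient flow. For the Euler discretization of the stochastic Nesterov system, the best order is $3/2$ whatever the coupling.

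**Keywords:** high resolution SDEs, modified equations, strong approximation, lower bounds, couplings.

## 1 Introduction

Differential equations are now a common tool for studying first order methods, notably since the work of Su, Boyd and Candès [20]. They become more accurate when their coefficients may depend on the step size [19]. For a deterministic Euler scheme with a smooth vector field, backward error analysis reaches any prescribed order in this way [13].

Dambrine, Dossal, Puig and Rondepierre [7] apply this idea to the stochastic scheme
$$X_{n+1}=X_n+h\,\Phi(t_n,X_n)+h\,\sigma(t_n)G_n,\qquad X_0=x_0,\quad t_n=nh, \tag{1}$$
where the $G_n$ are independent standard Gaussian vectors of $\mathbb R^d$. The main example is $\Phi=-\nabla F$. They measure the distance to a process $u$ on $[0,T]$, with $T=Nh$, by
$$\mathcal E=\max_{0\le n\le N}\|u(t_n)-X_n\|_{\mathrm L^2(\Omega)}. \tag{2}$$
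Their Proposition 1 gives $\mathcal E=O(\sqrt h)$ for the solution of $w'=\Phi(t,w)$, and $\mathcal E=O(h)$ for the solution of $du=\Phi(t,u)dt+\sqrt h\,\sigma(t)dB_t$. We ask how small (2) can be made by an equation
$$du=b_h(t,u)\,dt+\sqrt h\,S_h(t,u)\,dB_t,\qquad u(0)=x_0. \tag{3}$$

Fontaine, De Bortoli and Durmus [12] obtain strong estimates for general noise through a step by step optimal coupling. Their order in the Gaussian case is also one. Order two is known in the weak sense, from Li, Tai and E [17] and, uniformly in time, from Bréhier, Dambrine and En-Nebbazi [4].

For the Euler–Maruyama scheme, whose noise is larger by a factor $h^{-1/2}$, Shardlow [18] found that modified SDEs cannot in general be continued beyond weak order two. Debussche and Faou [10] therefore modify the Kolmogorov operator, and Deng [11] studies formal modified equations in the strong sense. Davie [8, 9] and Alfonsi, Jourdain and Kohatsu-Higa [1] showed that a change of coupling can improve strong rates. We know of no earlier strong lower bound for (1) that holds over a class of equations such as (3).

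We prove two kinds of results, for smooth $\Phi$, smooth $\sigma>0$, and coefficients $b_h,S_h$ that are smooth uniformly in $h$. Theorem 1 constructs one equation with the following errors, and Theorem 2 shows that no other equation has a smaller leading term.

| Coupling of $(G_n)$ and $B$ | Optimal error | For $\Phi=-\nabla F$, the constant is positive if and only if |
|---|---|---|
| synchronous | $(\kappa_s+o(1))\,h^{3/2}$ | $\sigma' I_d+\sigma D^2F(w)\not\equiv0$ |
| adapted | $(\kappa_a+o(1))\,h^{5/2}$ | $D^3F(w)\not\equiv0$ |
| free (arbitrary) | $(\kappa_f+o(1))\,h^3\sqrt{\ln(1/h)}$ | $D^3F(w)\not\equiv0$ |

In the gradient case, with $|\cdot|$ the Frobenius norm,
$$\kappa_f=\frac{3^{1/4}}{12\sqrt\pi}\max_{0\le t\le T}\sigma(t)^2\,|D^3F(w(t))|.$$
Theorem 3 treats the Euler discretization of the inertial SDE of [7]. There the optimal order is $3/2$ for all three kinds of coupling.

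Several ideas are borrowed. The projection argument for synchronous couplings goes back to Clark and Cameron [5]. The coupling of polynomial perturbations of Gaussian vectors is due to Davie [8], and we implement it with flows on Gaussian space in the spirit of Cruzeiro [6]. The logarithm is of the kind met in the Komlós–Major–Tusnády theory [15]. To find its constant we linearize a transport problem, as Ambrosio, Stra and Trevisan [2] do for random matching.

Section 2 contains the definitions and the construction. Section 3 contains the lower bounds and the inertial case. Two deterministic lattice estimates are proved in Appendix A.

## 2 On the best error of approximation by an SDE

### 2.1 Models and couplings

We fix $T>0$ and $x_0\in\mathbb R^d$, and let $h=T/N\to0$. We assume:

**(H)** $\Phi:[0,T]\times\mathbb R^d\to\mathbb R^d$ is $\mathcal C^\infty$ and Lipschitz in $x$ uniformly in $t$, and $\sigma:[0,T]\to(0,\infty)$ is $\mathcal C^\infty$.

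**Definition 1 (Model).** *A model is a family of equations (3), with $S_h$ a square matrix, such that $b_h$ and $S_h$ are $\mathcal C^\infty$ and Lipschitz in $x$ uniformly in $(t,h)$, and such that these functions and each of their derivatives in $(t,x)$ are bounded on compact sets uniformly in $h$.*

No expansion in powers of $h$ is required, and $S_h$ may be degenerate. Some uniformity in $h$ is needed, however. Otherwise an equation could move $x$ to $x+h\Phi(t_n,x)$ during the first half of each step and add the noise during the second half. This would reproduce (1) exactly.

**Definition 2 (Couplings).** *A free coupling is any realization of $B$ and $(G_n)$ on one probability space. It is adapted if, for some filtration $(\mathcal F_t)$, $B$ is an $(\mathcal F_t)$-Brownian motion and each $G_n$ is $\mathcal F_{t_{n+1}}$-measurable and independent of $\mathcal F_{t_n}$. It is synchronous if $\sqrt h\,G_n=B_{t_{n+1}}-B_{t_n}$. For a given model, $\mathcal E_f\le\mathcal E_a\le\mathcal E_s$ are the infima of (2) over these three classes.*

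The coupling in [7] is synchronous. See [3] for adapted couplings of SDEs.

By a *tensor* on $\mathbb R^D$ we mean an array $K=(K_{ijk})$ symmetric in $j,k$. Its symmetrization in all three indices is $\operatorname{Sym}K$, and $K$ is *symmetric* if $K=\operatorname{Sym}K$. Matrices act on the first index, and $(D^2\Phi)_{ijk}=\partial_j\partial_k\Phi_i$. We set
$$K[y]_i=\sum_{j,k}K_{ijk}\,(y_jy_k-\mathbf 1_{j=k}).$$
For a standard Gaussian vector $G$, one has $\mathbb E\big[K[G]\cdot K'[G]\big]=2\langle K,K'\rangle$.

Let $w'=\Phi(t,w)$ with $w(0)=x_0$. Let $R(t,s)$ solve $\partial_tR=D\Phi(t,w(t))R$ with $R(s,s)=I_d$. Define
$$\Lambda(t,x)=\sigma'(t)I_d-\sigma(t)D\Phi(t,x),\qquad \Gamma(t,x)=-\frac{\sigma(t)}{12}\operatorname{Sym}D^2\Phi(t,x).$$
Write $\Lambda(t),\Gamma(t)$ for their values at $x=w(t)$. The three constants are given by
$$\kappa_s^2=\max_{t\le T}\frac1{12}\int_0^t|R(t,s)\Lambda(s)|^2ds,\qquad \kappa_a^2=\inf_A\max_{t\le T}\,2\int_0^t\sigma(s)^2|R(t,s)A(s)|^2ds,$$
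$$\kappa_f^2=\frac{\sqrt3}{\pi}\max_{t\le T}\sigma(t)^2|\Gamma(t)|^2.$$
The infimum is over piecewise continuous tensors $A(s)$ with $\operatorname{Sym}A(s)=\Gamma(s)$. When $d=1$ this forces $A=\Gamma$.

**Theorem 1.** *Under (H), there exist a model and a constant $C$ such that*
$$\mathcal E_s\le(\kappa_s+o(1))h^{3/2},\qquad \mathcal E_a\le(\kappa_a+o(1))h^{5/2},\qquad \mathcal E_f\le h^3\big(\kappa_f\sqrt{\ln(1/h)}+C\big).$$

The construction matches the mean and the covariance of one step of the scheme. The normalized step of the SDE is then left with a third cumulant $6h^2\Gamma$, whereas the step of the scheme is Gaussian. An adapted coupling pays for this defect at every step. A free coupling can spread the correction over all time scales between $h$ and $1$.

### 2.2 Preliminary estimates

For a random variable $Z$, we write $Z=O(h^a)$ if $\|Z\|_p\le C_ph^a$ for every finite $p$. The symbols $O_2$ and $o_2$ refer to $p=2$ only. An exponent $a-$ means that the estimate holds with $a-\varepsilon$ for every $\varepsilon>0$. Estimates are uniform in the time index. We abbreviate $u(t_n),\sigma(t_n),\Gamma(t_n),\dots$ as $u_n,\sigma_n,\Gamma_n,\dots$.

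Interpolation of $\mathrm L^p$ norms and Hölder's inequality give
$$Y=O(1),\quad Z=O(1),\quad Z=O_2(h^{a-})\quad\Longrightarrow\quad |Y||Z|=O_2(h^{a-}). \tag{4}$$
We also use hypercontractivity [14, Chapter 5]: a vector valued polynomial $Z$ of degree at most two in Gaussian variables satisfies $\|Z\|_p\le C_p\|Z\|_2$, with $C_p$ independent of all dimensions.

Let $w^h$ solve $(w^h)'=b_h(t,w^h)$ from $x_0$. These curves are bounded uniformly in $h$. The Burkholder and Grönwall inequalities give
$$\sup_t|u(t)-w^h(t)|=O(\sqrt h),\qquad \max_n|X_n-w_n|=O(\sqrt h). \tag{5}$$
Thus both processes leave a large fixed ball with probability smaller than any power of $h$. Cutting off the coefficients outside this ball changes (2) by less than any power of $h$. **We therefore assume that $\Phi,b_h,S_h$ and all their derivatives are bounded uniformly in $h$**, and we drop the index $h$.

Define $\xi_n$ by
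$$u_{n+1}=u_n+h\Phi(t_n,u_n)+h\sigma_n\xi_n.$$
Then $\xi_n=O(1)$. Set
$$e_n=u_n-X_n,\qquad \delta_n=\xi_n-G_n,\qquad \Xi_n=\sum_{k<n}\delta_k.$$
Let $R_{n,k}$ be the time ordered product of the matrices $I_d+hD\Phi(t_j,w_j)$ for $k<j<n$. Then $R_{n,k}=R(t_n,t_k)+O(h)$.

**Lemma 1.** *For any model and any coupling,*
$$\mathcal E\le Ch\max_n\|\Xi_n\|_2,\qquad \delta_n=\frac{e_{n+1}}{h\sigma_{n+1}}-\frac{e_n}{h\sigma_n}+O_2(\mathcal E). \tag{6}$$
*If $\mathcal E=O(h^{\gamma-})$ with $\gamma\ge3/2$, then $u-w=O(\sqrt h)$ and*
$$e_n=h\sum_{k<n}\sigma_kR_{n,k}\delta_k+O_2(h^{(\gamma+1/2)-}). \tag{7}$$

*Proof.* We have
$$e_{n+1}=e_n+h\big(\Phi(t_n,u_n)-\Phi(t_n,X_n)\big)+h\sigma_n\delta_n.$$
Summation by parts and the discrete Grönwall lemma give the first part of (6). Division by $h\sigma_n$ gives the second.

Under the additional assumption, (5) implies $w^h-w=O(\sqrt h)$, so $u-w=O(\sqrt h)$. Replacing the difference of drifts by $D\Phi(t_n,w_n)e_n$ costs at most $C|e_n|(|u_n-w_n|+|X_n-w_n|)$. By (4) this is $O_2(h^{(\gamma+1/2)-})$, and (7) follows. □

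The next lemma produces all our non-synchronous couplings.

**Lemma 2.** *Let $K$ be a tensor on $\mathbb R^D$ with $\operatorname{Sym}K=0$, and let $G$ be standard Gaussian. There is a map $\Theta$ such that $\Theta(G)$ is standard Gaussian and*
$$\|\Theta(G)-G-K[G]\|_p\le C_p|K|^2,$$
*with $C_p$ independent of $D$.*

*Proof.* Put $V(y)=K[y]$ and $\tau_i=\sum_jK_{ijj}$. The identity $K_{ijk}+K_{jik}+K_{kij}=0$ gives $y\cdot V(y)=-\tau\cdot y$. Contracting the same identity in $i=j$ gives $\operatorname{div}V(y)=-\tau\cdot y$.

By the first relation, the flow $\Theta_s$ of $V$ exists for all times. Since $\operatorname{div}V=y\cdot V$, it preserves the Gaussian measure. Moreover,
$$\Theta_1(G)-G-V(G)=\int_0^1(1-s)\,(DV\,V)(\Theta_s(G))\,ds.$$
The $\mathrm L^p$ norm of the right side is at most $\|DV(G)\|_{2p}\|V(G)\|_{2p}$. Now $\mathbb E|DV(G)|^2=4|K|^2$ and $\mathbb E|V(G)|^2=2|K|^2$, so hypercontractivity concludes the proof with $\Theta=\Theta_1$. □

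### 2.3 Construction of the optimal model

On a step starting from $(t,x)$, write $u(t+hr)=x+hY_r$ and $W_r=h^{-1/2}(B_{t+hr}-B_t)$. For any model,
$$dY_r=b(t+hr,x+hY_r)\,dr+S(t+hr,x+hY_r)\,dW_r,\qquad 0\le r\le1, \tag{8}$$
and $\xi=(Y_1-\Phi(t,x))/\sigma(t)$. The variable $J=\int_0^1(r-\frac12)dW_r$ is independent of $W_1$ and has covariance $I_d/12$. It satisfies
$$\int_0^1r\,dW_r=\tfrac12W_1+J,\qquad \int_0^1W_r\,dr=\tfrac12W_1-J. \tag{9}$$
We write $J_n$ for this variable on the $n$th step.

We look for a model of the form
$$\bar b=\Phi+hb_1+h^2b_2,\qquad \bar S=\sigma I_d+hS_1+h^2S_2, \tag{10}$$
and denote its solution by $\bar u$. Taylor's formula and Burkholder's inequality give $Y=Y^0+hY^1+h^2Y^2+O(h^3)$, where $Y^0_r=r\Phi+\sigma W_r$ and
$$dY^1=\big(b_1+\mathrm D\Phi(r,Y^0)\big)dr+(S_1+r\sigma'I_d)\,dW,$$
$$dY^2=\Big(b_2+\mathrm Db_1(r,Y^0)+D\Phi\,Y^1+\tfrac12\mathrm D^2\Phi\,(r,Y^0)^{\otimes2}\Big)dr+\Big(S_2+\mathrm DS_1(r,Y^0)+\tfrac{r^2}2\sigma''I_d\Big)dW.$$
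All coefficients are evaluated at $(t,x)$. The symbol $\mathrm D$ denotes the space-time differential, applied to the vector $(r,Y_r^0)$.

We first choose
$$b_1=-\tfrac12(\partial_t\Phi+D\Phi\,\Phi),\qquad S_1=-\tfrac12(\sigma'I_d+\sigma D\Phi).$$
Here $b_1$ is the usual drift correction [17]. By (9),
$$Y^1_1=\Lambda(t,x)J. \tag{11}$$
Next, $Y^2_1=b_2+S_2W_1+\hat Y$, where $\hat Y$ does not involve $b_2$ or $S_2$. We choose
$$b_2=-\mathbb E[\hat Y],\qquad S_2=-\mathbb E[\hat YW_1^\top]-\frac{\Lambda\Lambda^\top}{24\sigma}.$$
These coefficients are polynomials in $1/\sigma$ and in derivatives of $\Phi$ and $\sigma$. Hence (10) is a model.

**Proposition 1.** *For the model (10) and each starting point $(t_n,x)$, there is a standard Gaussian vector $\hat G$, a measurable function of $(x,W)$, such that uniformly in $(n,x)$,*
$$\xi=\hat G+h^2\Gamma(t_n,x)[\hat G]+O(h^3).$$

*Proof.* Consider $\sigma^{-1}(Y^0_1-\Phi+hY^1_1+h^2Y^2_1)$. This variable is centered and has components in the first two Wiener chaoses only.

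Its first chaos component is $W_1+O(h)$. By (11) and the choice of $S_2$, its covariance is $I_d+O(h^3)$. So it equals $g+O(h^3)$, where $g=W_1+O(h)$ is a standard Gaussian vector in the first chaos.

Its second chaos component is $h^2P$, where
$$P=\frac\sigma2\int_0^1\big(D^2\Phi(W_r,W_r)-r\Delta\Phi\big)dr-\frac\sigma2\int_0^1D^2\Phi(W_r,dW_r).$$
Therefore $\xi=g+h^2P+O(h^3)$. Moreover,
$$\mathbb E[P\mid W_1]=\Big(\frac\sigma6-\frac\sigma4\Big)D^2\Phi[W_1]=-\frac\sigma{12}D^2\Phi[W_1]. \tag{12}$$

Complete $g_1,\dots,g_d$ to an orthonormal basis $(g_i)$ of the first chaos, and expand $P$ in this basis. For $D$ large enough and $\mathbf g=(g_1,\dots,g_D)$, we get $P_i=K[\mathbf g]_i+O(h)$ for $i\le d$. Here $|K|\le C$ and $K_{ijk}=0$ for $i>d$. By (12) and $g=W_1+O(h)$, we may take $K_{ijk}=-\frac\sigma{12}\partial_j\partial_k\Phi_i$ when $i,j,k\le d$.

Extend $\Gamma=\Gamma(t_n,x)$ by zero. Then $c=\operatorname{Sym}(K-\Gamma)$ vanishes when all three indices are at most $d$. Let $m_{ijk}$ count the entries of $(i,j,k)$ that exceed $d$. Define $K'_{ijk}=3c_{ijk}/m_{ijk}$ for $i>d$, and $K'_{ijk}=0$ otherwise. Then $\operatorname{Sym}K'=c$ and $|K'|\le3|c|\le C$.

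Apply Lemma 2 to $h^2(K-\Gamma-K')$, and let $\hat G$ consist of the first $d$ coordinates of $\Theta(\mathbf g)$. We obtain
$$\hat G=g+h^2P-h^2\Gamma[g]+O(h^3).$$
Since $\hat G-g=O(h^2)$, this is the required expansion.

For measurability, make the construction for $x\in h^3\mathbb Z^d$ only and use a nearest point of this lattice. The extra error is $O(h^3)$, because $\xi$ and $\Gamma$ are Lipschitz in $x$. □

Applying Proposition 1 at each step gives independent standard Gaussian vectors $\hat G_n$ that are coupled with $B$ in an adapted way. Since $\bar u-w=O(\sqrt h)$, the model (10) satisfies
$$\xi_n=\zeta_n+m_n+O(h^3),\qquad \zeta_n:=\hat G_n+h^2\Gamma_n[\hat G_n], \tag{13}$$
where the $m_n=O(h^{5/2})$ are martingale differences.

Let $f$ be the block diagonal tensor on $\mathbb R^{Nd}$ with blocks $\Gamma_0,\dots,\Gamma_{N-1}$. Then $\zeta=\hat G+h^2f[\hat G]$. The following lemma is proved in Appendix A.

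**Lemma 3.** *There is a tensor $K$ on $\mathbb R^{Nd}$ with $\operatorname{Sym}K=f$ and $|K|^2\le CN$ that has the following property. The sums $Z_n\in\mathbb R^d$ of the first $n$ blocks of $K[\hat G]$ satisfy*
$$\|Z_n\|_2\le|\Gamma_n|\Big(\frac{\sqrt3}\pi\ln N\Big)^{1/2}+C,\qquad \Big\|\sum_{n\le N}c_nZ_n\Big\|_2\le CN\max_n|c_n|$$
*for all deterministic matrices $c_n$.*

*Proof of Theorem 1.* We use the model (10).

*Synchronous coupling.* By (11), $\sigma_n\delta_n=h\Lambda(t_n,\bar u_n)J_n+O(h^2)$. The leading terms are martingale differences, so (6) gives $\mathcal E=O(h^{3/2})$. Then (7) gives
$$\|e_n\|_2^2=\frac{h^4}{12}\sum_{k<n}|R_{n,k}\Lambda_k|^2+o(h^3).$$
This Riemann sum yields the first bound.

*Adapted coupling.* Fix $A$ as in the definition of $\kappa_a$. Let $G_n=\Theta(\hat G_n)$, where $\Theta$ is given by Lemma 2 for the tensor $h^2(\Gamma_n-A(t_n))$. This coupling is adapted, and
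$$\delta_n=h^2A(t_n)[\hat G_n]+m_n+O(h^3).$$
As before, (6) gives $\mathcal E=O(h^{5/2})$, and (7) gives
$$\|e_n\|_2^2=2h^6\sum_{k<n}\sigma_k^2|R_{n,k}A(t_k)|^2+o(h^5).$$
Let $h\to0$ and then take the infimum over $A$.

*Free coupling.* Take $K$ from Lemma 3. Apply Lemma 2 in $\mathbb R^{Nd}$ to $h^2(f-K)$, and set $G=\Theta(\hat G)$. Then $G=\zeta-h^2K[\hat G]$ up to a remainder of Euclidean norm $O(h^4N)=O(h^3)$. The partial sums of this remainder are $O(h^{5/2})$. With (13), we get
$$\Xi_n=h^2Z_n+O_2(h^2).$$
By (6), $\mathcal E=O(h^{3-})$. Summation by parts in (7) now gives
$$e_n=h\sigma_{n-1}\Xi_n+h^2\sum_{k<n}c_{n,k}\Xi_k+O_2(h^3),$$
with bounded deterministic matrices $c_{n,k}$. The second estimate of Lemma 3 shows that $e_n=h^3\sigma_nZ_n+O_2(h^3)$. The first estimate completes the proof. □

## 3 Lower bounds for the gradient scheme and an inertial scheme

### 3.1 Lower bounds for the scheme with nondegenerate noise

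**Theorem 2.** *Under (H), every model satisfies*
$$\liminf_{h\to0}\frac{\mathcal E_s}{h^{3/2}}\ge\kappa_s,\qquad \liminf_{h\to0}\frac{\mathcal E_a}{h^{5/2}}\ge\kappa_a,\qquad \liminf_{h\to0}\frac{\mathcal E_f}{h^3\sqrt{\ln(1/h)}}\ge\kappa_f.$$

The model may be designed for the particular initial point and horizon. Since $R$ is invertible and $|A|\ge|\operatorname{Sym}A|$, the constants $\kappa_a$ and $\kappa_f$ are positive exactly when $\Gamma\not\equiv0$. Likewise $\kappa_s>0$ exactly when $\Lambda\not\equiv0$. All three are positive for the convex function $F(x)=\ln\cosh x$, with $\sigma=1$ and $x_0\ne0$.

To prove any of the three bounds, it is enough to consider a sequence of step sizes and couplings along which the corresponding ratio is bounded. So we assume
$$\mathcal E=O(h^{\gamma-}),\qquad \gamma=\tfrac32,\ \tfrac52\ \text{or}\ 3\ \text{respectively}. \tag{14}$$
Fix a small $\tau>0$. Let $\mathcal I=[\tau,T-\tau]$ and $\mathcal K=\{k:[t_k,t_{k+1}]\subset\mathcal I\}$. For synchronous and free couplings, $(\mathcal F_t)$ is the filtration of $B$.

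#### 3.1.1 Accurate models have almost the same coefficients

Put $z_t=(u(t)-w(t))/\sqrt h$, which is $O(1)$ by Lemma 1. Linearizing (1) around $w$ gives $X_n-w_n=\sqrt h\,\ell_n+O(h)$, where
$$\ell_n=\sqrt h\sum_{k<n}\sigma_kR_{n,k}G_k.$$
Hence
$$z_{t_n}=\ell_n+O_2(\sqrt h). \tag{15}$$
For $t_n\in\mathcal I$, the covariance of the Gaussian vector $\ell_n$ is bounded and uniformly positive definite.

We need the following interpolation fact.

**(I)** *Let $\varphi_h$ be smooth on an interval of length at least $\tau$, with $|\varphi_h^{(k)}|\le C_k/h$ for every $k$. If $\varphi_h=O(h^{a-})$ at the grid points, then $\varphi_h$ and each of its derivatives are $O(h^{a-})$ on the whole interval.*

Indeed, use Lagrange interpolation at $k$ nearby grid points with spacing of order $h^\varepsilon$. It bounds the $j$th derivative by $C(h^{a-(j+1)\varepsilon}+h^{-1+(k-j)\varepsilon})$. Choose $\varepsilon$ small and then $k$ large.

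Let $a=SS^\top$ and $\bar a=\bar S\bar S^\top$, and define
$$\beta(t,z)=(b-\bar b)(t,w(t)+\sqrt hz),\qquad \nu(t,z)=(a-\bar a)(t,w(t)+\sqrt hz).$$

**Lemma 4.** *Assume (14). On $\mathcal I\times\mathbb R^d$, the functions $h^{-1/2}\beta$ and $\nu$, and their first derivatives in $(t,z)$, are bounded by $C_\varepsilon h^{\gamma-1/2-\varepsilon}(1+|z|)^6$ for every $\varepsilon>0$.*

*Proof.* Put $\lambda=\gamma-\frac12$ and $\bar z=(\bar u-w)/\sqrt h$. Fix a grid point $s\in\mathcal I$ and monomials $\phi,\psi$ with $\deg\psi\le2$. For $t\in[s,T]$, let
$$\varphi_h(t)=\mathbb E[\phi(z_s)\psi(z_t)]-\mathbb E[\phi(\bar z_s)\psi(\bar z_t)].$$
At grid points, both expectations are within $O(h^{\lambda-})$ of the corresponding moment of the scheme. This follows from (14) and Theorem 1.

Each derivative of the function $(t,x)\mapsto\psi((x-w(t))/\sqrt h)$ is bounded by $Ch^{-1}(1+|x|^2)$. Repeated use of Itô's formula therefore gives $|\varphi_h^{(k)}|\le C_k/h$. By (I), $\varphi_h'(s)=O(h^{\lambda-})$.

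The process $z$ has drift $\mathsf b(t,z)=h^{-1/2}\big(b(t,w+\sqrt hz)-w'\big)$ and diffusion matrix $\mathsf a(t,z)=a(t,w+\sqrt hz)$. Define $\bar{\mathsf b},\bar{\mathsf a}$ in the same way. Taking $\psi=z_i$ gives
$$\mathbb E[(\phi\mathsf b)(s,z_s)]-\mathbb E[(\phi\bar{\mathsf b})(s,\bar z_s)]=O(h^{\lambda-}).$$
Now take $\psi=z_iz_j$, and subtract this relation written for $\phi z_i$ and for $\phi z_j$. This gives the same estimate for $\mathsf a$ and $\bar{\mathsf a}$.

The gradients of $\phi\bar{\mathsf b}$ and $\phi\bar{\mathsf a}$ grow polynomially, uniformly in $h$. Comparing with the scheme once more, we may thus replace $\bar z_s$ by $z_s$. Every entry $\Psi$ of $h^{-1/2}\beta$ or of $\nu$ therefore satisfies
$$\mathbb E[\phi(z_s)\Psi(s,z_s)]=O(h^{\lambda-}). \tag{16}$$

Let $p_t$ be the Taylor polynomial of degree five of $\Psi(t,\cdot)$ at $0$. The remainder and its first derivatives in $(t,z)$ are bounded by $Ch^{5/2}(1+|z|)^6$. Since $\lambda\le5/2$, (16) also holds with $p_s$ in place of $\Psi$.

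By (15), the Gram matrix of the monomials of degree at most five under the law of $z_s$ is uniformly positive definite for small $h$. So the coefficients of $p_s$ are $O(h^{\lambda-})$ at the grid points of $\mathcal I$. By (I), the same bound holds on all of $\mathcal I$ for these coefficients and their time derivatives. □

We can now extend (13) to every accurate model.

**Proposition 2.** *Assume (14) and let $\gamma'=\min(\gamma+\frac12,3)$. For $n\in\mathcal K$, there are standard Gaussian vectors $\hat G_n$, measurable for $\mathcal F_{t_{n+1}}$ and independent of $\mathcal F_{t_n}$, such that*
$$\xi_n=\zeta_n+\sigma_n^{-1}\big(\beta(t_n,z_{t_n})+\Sigma_n\hat G_n\big)+m_n+O(h^{\gamma'-}). \tag{17}$$
*Here $\zeta_n=\hat G_n+h^2\Gamma_n[\hat G_n]$, the matrix $\Sigma_n=O(h^{(\gamma-1/2)-})$ is $\mathcal F_{t_n}$-measurable, and the $m_n=O(h^{(\gamma'-1/2)-})$ are martingale differences.*

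*Proof.* Write $S=a^{1/2}O$ and $\bar S=\bar a^{1/2}\bar O$ with measurable orthogonal matrices. For small $h$, $\bar O$ is smooth with bounded derivatives. By Lévy's theorem, $dB'=(\bar O^\top O)(t,u)\,dB$ defines an $(\mathcal F_t)$-Brownian motion. We have
$$du=\big(\bar b(t,u)+\beta_t\big)dt+\sqrt h\big(\bar S(t,u)+\Sigma_t\big)dB',$$
where $\beta_t=\beta(t,z_t)$ and $\Sigma_t=((a^{1/2}-\bar a^{1/2})\bar O)(t,u(t))$.

For $t\in[t_n,t_{n+1}]$ we have $z_t-z_{t_n}=O(\sqrt h)$. Lemma 4 then gives
$$\beta_t=O(h^{\gamma-}),\qquad \beta_t-\beta_{t_n}=O(h^{(\gamma+1/2)-}),$$
$$\Sigma_t=O(h^{(\gamma-1/2)-}),\qquad \Sigma_t-\Sigma_{t_n}=O(h^{\gamma-}).$$
For the last two estimates, note that $a$ and $\bar a$ are close to $\sigma^2I_d$ when $|z|\le h^{-1/12}$, and that the matrix square root is smooth there. The opposite event has probability smaller than any power of $h$.

Let $\bar Y$ solve (8) for the model (10), starting from $(t_n,u_n)$ and driven by the rescaled increments $W$ of $B'$. Grönwall's lemma gives $Y-\bar Y=O(h^{(\gamma-1/2)-})$. The coefficients in (8) are $Ch$-Lipschitz in $Y$, so
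$$Y_1-\bar Y_1=\beta_{t_n}+\Sigma_{t_n}W_1+\int_0^1(\Sigma_{t_n+hr}-\Sigma_{t_n})\,dW_r+O(h^{(\gamma+1/2)-}).$$
Apply Proposition 1 to $\bar Y$, and use $W_1=\hat G_n+O(h)$. This gives (17) with $\Sigma_n=\Sigma_{t_n}$. The term $m_n$ is the sum of $\sigma_n^{-1}$ times the stochastic integral above and $h^2(\Gamma(t_n,u_n)-\Gamma_n)[\hat G_n]$. □

We shall test the coupling against cubic Hermite polynomials. For a symmetric tensor $K$, let
$$Q_K(y)=K(y,y,y)-3\sum_{i,j}K_{ijj}y_i.$$
It has mean zero under the standard Gaussian law, and
$$Q_K(y+\delta)=Q_K(y)+3\,\delta\cdot K[y]+K(3y+\delta,\delta,\delta). \tag{18}$$

#### 3.1.2 Synchronous and adapted couplings

*Proof of the first two bounds of Theorem 2.* For $k\in\mathcal K$, let $\mathcal P_k$ be the orthogonal projection of $\mathrm L^2(\Omega)$ onto

- the span of the coordinates of $J_k$, built from $B$, in the synchronous case;
- the span of the entries of $G_kG_k^\top-I_d$, in the adapted case.

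These variables are centered, $\mathcal F_{t_{k+1}}$-measurable and independent of $\mathcal F_{t_k}$. So the ranges are mutually orthogonal, and $\mathcal P=\sum_{k\in\mathcal K}\mathcal P_k$ is a projection. We let it act coordinatewise on vectors.

We have $\mathcal P\delta_k=0$ for $k<\min\mathcal K$. For $k\in\mathcal K$,
$$\mathcal P\delta_k=\mathcal P_k\delta_k+\mathcal P\mu_k,\qquad \mu_k=\mathbb E[\xi_k\mid\mathcal F_{t_k}].$$
By (17), Lemma 4, (15) and (4),
$$\mu_k=\sigma_k^{-1}\beta(t_k,\ell_k)+o_2(h^\gamma).$$

In the synchronous case, $\ell_k$ is independent of all the $J_j$. Hence $\mathcal P\beta(t_k,\ell_k)=0$.

In the adapted case, the covariance of $G_j$ and $\ell_k$ is $O(\sqrt h)$. Gaussian conditioning gives $\mathbb E[G_jG_j^\top-I_d\mid\ell_k]=O(h)$. Hence
$$\|\mathcal P\beta(t_k,\ell_k)\|_2^2\le CNh^2\|\beta(t_k,\ell_k)\|_2^2=o(h^{2\gamma}).$$

In both cases $\mathcal P\mu_k=o_2(h^\gamma)$. Projecting (7), we obtain for $t_n\in\mathcal I$
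$$\mathcal E\ge h\Big(\sum_{k\in\mathcal K,\ k<n}\sigma_k^2\,\|R_{n,k}\mathcal P_k\delta_k\|_2^2\Big)^{1/2}-o(h^\gamma). \tag{19}$$
It remains to compute $\mathcal P_k\delta_k$.

*Synchronous case.* By (6), $\delta_k=O_2(\sqrt h)$. By (8),
$$\sigma_k\delta_k=(b-\Phi)(t_k,w_k)+\big(S(t_k,w_k)-\sigma_kI_d\big)G_k+O(\sqrt h).$$
Taking variances gives $S(t_k,w_k)=\sigma_kI_d+O(\sqrt h)$. By (I),
$$\frac d{dt}S(t,w(t))=\sigma'(t)I_d+o(1).$$
Lemma 4 also gives $b=\Phi+o(1)$ and $Db=D\Phi+o(1)$ at $(t,w(t))$ for $t\in\mathcal I$.

Now expand (8) to first order, with coefficients evaluated at $(t_k,u_k)$:
$$Y_1=b+SW_1+h\int_0^1\mathrm Db(r,rb+SW_r)\,dr+h\int_0^1\mathrm DS(r,rb+SW_r)\,dW_r+O(h^2).$$
By (9) and the preceding estimates,
$$\mathbb E[Y_1J_k^\top]=\frac h{12}\,\mathbb E\big[\partial_tS+(b\cdot\nabla)S-Db\,S\big]+O(h^2)=\frac h{12}\big(\Lambda_k+o(1)\big).$$
So $\sigma_k\mathcal P_k\delta_k=h(\Lambda_k+o(1))J_k$. Insert this in (19), let $h\to0$, and then let $\tau\to0$. This proves the first bound.

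*Adapted case.* Write $\mathcal P_k\delta_k=h^2A_k[G_k]$ with a deterministic tensor $A_k$. By (6), $\delta_k=O_2(h^{3/2})$. By (17), $\xi_k-\hat G_k=O(h^{2-})$.

Let $K$ be a symmetric tensor on $\mathbb R^d$ of norm one. Compute $\mathbb E\,Q_K(\xi_k)$ from (18) twice, once with $y=G_k$ and once with $y=\hat G_k$. By (4),
$$2h^2\langle A_k,K\rangle=\mathbb E\big[\delta_k\cdot K[G_k]\big]=\mathbb E\big[(\xi_k-\hat G_k)\cdot K[\hat G_k]\big]+O(h^{3-}).$$
In (17), the terms $\beta$ and $\Sigma_k\hat G_k$ are orthogonal to $K[\hat G_k]$. The right side therefore equals $2h^2\langle\Gamma_k,K\rangle+O(h^{5/2-})$. Thus $\operatorname{Sym}A_k=\Gamma_k+o(1)$.

Define $A(s)=A_k-\operatorname{Sym}A_k+\Gamma(s)$ on $[t_k,t_{k+1})$ for $k\in\mathcal K$, and $A(s)=\Gamma(s)$ elsewhere. This function is admissible in the definition of $\kappa_a$.

Inequality (19) first gives $h\sum_{k\in\mathcal K}|A_k|^2\le C$. Since $R(t,s)=(I_d+O(|t-t'|))R(t',s)$, it then gives, for every $t\in[0,T]$,
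$$2\int_0^t\sigma(s)^2|R(t,s)A(s)|^2ds\le(1+C\tau)\,h^{-5}\mathcal E^2+C\tau+o(1).$$
Here $C$ is independent of $\tau$, and the terms $C\tau$ account for the two end intervals. The maximum over $t$ of the left side is at least $\kappa_a^2$. Let $h\to0$ and then $\tau\to0$. □

#### 3.1.3 Free couplings

For free couplings, the test polynomial has to involve many steps at once. Its coefficients come from the next lemma, proved in Appendix A.

**Lemma 5.** *For large $L$ there is a function $q:\mathbb Z^3\to[0,\ln L]$, invariant under permutations of the coordinates and supported in $\{1,\dots,L-1\}^3$, such that*
$$\sum_iq(i,i,i)\sim L\ln L,\qquad \sup_i\sum_{j,k}\big(q(i,j,k)-q(i-1,j,k)\big)^2\le\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)\ln L.$$

*Proof of the third bound of Theorem 2.* Fix $t_*\in(0,T)$ with $\Gamma_*:=\Gamma(t_*)\ne0$. If there is none, $\kappa_f=0$ and there is nothing to prove. Choose $\tau$ so that $t_*$ is interior to $\mathcal I$.

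Fix $\eta\in(0,1)$ and consider the $L=\lfloor h^{\eta-1}\rfloor$ steps that start at $n_0=\lfloor t_*/h\rfloor$. We renumber them $0,\dots,L-1$.

By (17) with $\gamma=3$, the difference $\xi_i-\zeta_i$ is a martingale difference of size $O(h^{5/2-})$ plus a term $O(h^{3-})$. Its partial sums over the window are therefore
$$O_2\big(h^{5/2-}\sqrt L+h^{3-}L\big)=o_2(h^2).$$
Sum the second relation of (6), and note that $Lh\to0$. We obtain random vectors $E_0,\dots,E_L$ such that
$$\zeta_i-G_i=E_{i+1}-E_i,\qquad \mathsf e:=\max_i\|E_i\|_2\le(1+o(1))\frac{\mathcal E}{h\sigma(t_*)}+o(h^2). \tag{20}$$

Let $K$ be the symmetric tensor on $\mathbb R^{Ld}$ with blocks $q(i,j,k)\Gamma_*$. The $\zeta_i$ are independent and centered, and $\mathbb E[\zeta_i^{\otimes3}]=6h^2\Gamma_i+O(h^6)$. Since $\Gamma_i\to\Gamma_*$ uniformly on the window,
$$\mathbb E\,Q_K(\zeta)=(6+o(1))\,h^2|\Gamma_*|^2L\ln L. \tag{21}$$

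We now bound the same expectation by (18), with $y=G$ and $\delta=\zeta-G$. First, $\mathbb E\,Q_K(G)=0$. For the linear term, summation by parts and Lemma 5 give
$$3\,\big|\mathbb E\big[(\zeta-G)\cdot K[G]\big]\big|\le3\,\mathsf e\sum_{i=1}^L\|K[G]_i-K[G]_{i-1}\|_2\le(6+o(1))\,\mathsf e\,|\Gamma_*|L\Big(\frac\pi{\sqrt3}\ln L\Big)^{1/2}, \tag{22}$$
where $K[G]_i$ is the $i$th block and $K[G]_L=0$.

For the last term of (18), note that $|K|\le CL^{3/2}\ln L\le Ch^{-3/2}$. By hypercontractivity, applied separately to $G$ and to $\hat G$, the matrices $K(G,\cdot,\cdot)$ and $K(\zeta,\cdot,\cdot)$ are $O(|K|)$. Also $\zeta_i-G_i$ is both $O(1)$ and $O_2(h^{2-})$. Hence (4) gives
$$\mathbb E\,|K(2G+\zeta,\zeta-G,\zeta-G)|=O\big(h^{-3/2}L\,h^{4-}\big)=o(h^2L).$$

Comparing (21) and (22), we find
$$\mathsf e\ge(1-o(1))\,h^2|\Gamma_*|\Big(\frac{\sqrt3}\pi\ln L\Big)^{1/2}.$$
Since $\ln L\sim(1-\eta)\ln(1/h)$, (20) yields
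$$\liminf\frac{\mathcal E}{h^3\sqrt{\ln(1/h)}}\ge\Big((1-\eta)\frac{\sqrt3}\pi\Big)^{1/2}\sigma(t_*)|\Gamma(t_*)|.$$
Let $\eta\to0$ and take the supremum over $t_*$. □

### 3.2 The optimal order for an inertial scheme

The second equation studied in [7] is the stochastic Nesterov system, in which the noise acts on the velocity only. After shifting the origin of time by $s_0>0$, its Euler discretization is
$$X_{n+1}=X_n+hV_n,\qquad V_{n+1}=V_n-h\Big(\frac{\alpha}{s_0+t_n}V_n+\nabla F(X_n)\Big)+h\sigma(t_n)G_n, \tag{23}$$
with a deterministic initial condition $(x_0,v_0)$. Models and errors are now taken in $\mathbb R^{2d}$. In the synchronous coupling, $G_n$ is obtained from the last $d$ coordinates of $B$.

**Theorem 3.** *Let $F$ be $\mathcal C^\infty$ with a Lipschitz gradient, let $\sigma$ be $\mathcal C^\infty$ and positive, and let $\alpha\in\mathbb R$. For the scheme (23), some model satisfies $\mathcal E_s\le Ch^{3/2}$. Conversely, there is $c>0$ such that every model satisfies $\liminf_{h\to0}h^{-3/2}\mathcal E_f\ge c$.*

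Here a change of coupling cannot improve the order, even for quadratic $F$. The reason is that the scheme satisfies the exact identity $X_N-x_0=h\sum_{n<N}V_n$, which a model can only satisfy approximately.

*Proof of Theorem 3.* The localization of Section 2.2 still applies. Let $\Phi$ be the drift in $\mathbb R^{2d}$, and let $M$ be the orthogonal projection onto the velocities.

Take $b=\Phi+hb_1$ and $S=(\sigma I_{2d}+hS_1)M$. The computation leading to (11) gives
$$Y_1=\Phi+\sigma MW_1+h\Lambda MJ+O(h^2).$$
The local error is thus a martingale difference of size $O(h^2)$ plus a term $O(h^3)$. Grönwall's lemma gives $\mathcal E_s\le Ch^{3/2}$.

For the converse, take any model $u=(x,v)$ and couplings with $\mathcal E\le h^{3/2}$. By (5), $u-w=O(\sqrt h)$. Let $S^v$ consist of the last $d$ rows of $S$. Comparing the variances of $(v_{n+1}-v_n)/h$ and $(V_{n+1}-V_n)/h$ gives
$$\mathbb E|S^v(s,u(s))|^2=d\,\sigma(s)^2+o(1)\quad\text{uniformly in }s. \tag{24}$$

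Set $H=x(T)-x_0-h\sum_{n<N}v(t_n)$. The corresponding quantity for the scheme is zero, so $\|H\|_2\le(1+T)\mathcal E$.

Let $\theta$ be the $1$-periodic function equal to $r-\frac12$ on $[0,1)$. Integration by parts on each step gives
$$H=x(T)-x_0+\frac h2(v(T)-v_0)-\int_0^Tv\,ds-h\int_0^T\theta(s/h)\,dv(s).$$
The drift part of the last term is $O(h^2)$, by another integration by parts. To treat the other terms, set
$$U(s,y)=\mathbb E\Big[x(T)+\frac h2v(T)-\int_s^Tv(r)\,dr\ \Big|\ u(s)=y\Big].$$
Differentiating the stochastic flow and using the backward Kolmogorov equation shows that $DU$ and all its derivatives are bounded uniformly in $h$. By Itô's formula,
$$H-\mathbb EH=\sqrt h\int_0^T\big(DU\,S-h\,\theta(s/h)S^v\big)(s,u(s))\,dB_s+O(h^2).$$

Fix a nonzero $\chi\in\mathcal C_c^\infty(0,T)$ with $0\le\chi\le1$. The variance of this stochastic integral term is at least
$$h^3\int_0^T\chi(s)\,\theta(s/h)^2\,\mathbb E|S^v|^2ds-2h^2\int_0^T\chi(s)\,\theta(s/h)\,\mathbb E\langle DU\,S,S^v\rangle\,ds.$$
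By Itô's formula, $s\mapsto\mathbb E\langle DU\,S,S^v\rangle$ has bounded derivatives. Since $\theta$ has mean zero, two integrations by parts show that the second integral is $O(h^2)$. With (24), we conclude that
$$(1+T)^2\mathcal E^2\ge\|H\|_2^2\ge h^3\Big(\frac d{12}\int_0^T\chi\sigma^2\,ds-o(1)\Big).\qquad\square$$

## 4 Conclusion

For smooth data, the first order strong estimate of [7] improves to order $3/2$ with the same coupling, to order $5/2$ with an adapted coupling, and to $h^3\sqrt{\ln(1/h)}$ with a free coupling. When the corresponding constants are positive, no uniformly smooth SDE does better. In particular, adding further terms to (10) cannot reduce the leading error, in contrast with the deterministic theory.

These results concern a fixed horizon and additive Gaussian noise. When one of the constants vanishes, we have not determined the corresponding optimal order. Theorem 3 concerns the Euler discretization (23). Nesterov's algorithm itself has a different time scaling and is not covered.

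## References

[1] A. Alfonsi, B. Jourdain, and A. Kohatsu-Higa. Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme. *Annals of Applied Probability*, 24, 2014.

[2] L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

[3] J. Backhoff-Veraguas, S. Källblad, and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243.

[4] C.-E. Bréhier, M. Dambrine, and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.

[5] J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems, Filtering and Control*. Springer, 1980.

[6] A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *Journal of Functional Analysis*, 54, 1983.

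[7] M. Dambrine, Ch. Dossal, B. Puig, and A. Rondepierre. Stochastic differential equations for modeling first order optimization methods. *SIAM Journal on Optimization*, 34, 2024.

[8] A. M. Davie. Pathwise approximation of stochastic differential equations using coupling. Preprint, 2015.

[9] A. M. Davie. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*. Springer, 2014.

[10] A. Debussche and E. Faou. Weak backward error analysis for SDEs. *SIAM Journal on Numerical Analysis*, 50, 2012.

[11] J. Deng. Strong backward error analysis for Euler–Maruyama method. *International Journal of Numerical Analysis and Modeling*, 13(1):1–21, 2016.

[12] X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. In *Conference on Learning Theory*, 2021. arXiv:2004.04193.

[13] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, second edition, 2006.

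[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 1975.

[16] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[17] Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. *Journal of Machine Learning Research*, 20, 2019.

[18] T. Shardlow. Modified equations for stochastic differential equations. *BIT Numerical Mathematics*, 46, 2006.

[19] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Mathematical Programming*, 195, 2022.

[20] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17, 2016.

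## A Proofs of Lemmas 3 and 5

Both lemmas come from the potential of a charge carried by the diagonal of $\mathbb Z^3$. Let $\mathbf i=(1,0,0)$ and $\mathbf e=(1,1,1)$, and let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$.

The map $\Pi$ sends each plane $\{x_1=n\}$ of $\mathbb Z^3$ bijectively onto the triangular lattice $\mathbb T=\Pi\mathbb Z^3$, whose covolume is $1/\sqrt3$. By permutation symmetry and comparison with an integral,
$$\sum_{y\in\mathbb T,\ 0<|y|\le\varrho}\frac{y_1^2}{|y|^4}=\frac13\sum_{y\in\mathbb T,\ 0<|y|\le\varrho}\frac1{|y|^2}=\frac{2\pi}{\sqrt3}\ln\varrho+O(1). \tag{25}$$

**Proof of Lemma 3.** Let $\Delta_i$ be the second difference in the $i$th coordinate, and $\Delta=\Delta_1+\Delta_2+\Delta_3$. The Green function $\mathcal G$ of $-\Delta$ on $\mathbb Z^3$ satisfies $\mathcal G(x)=(4\pi|x|)^{-1}+O(|x|^{-3})$ [16, Theorem 4.3.1]. Hence
$$\mathcal G(x-\mathbf i)-\mathcal G(x)=\frac{x_1}{4\pi|x|^3}+O(|x|^{-3})\quad(x\ne0),\qquad |\Delta_1\mathcal G(x)|\le\frac C{(1+|x|)^3}. \tag{26}$$

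*Construction.* Put $\Gamma_m=\Gamma_N$ for $m>N$. For $0\le m<2N$, place the tensor valued charge $\Gamma_m$ at $m\mathbf e$ and at its seven images under the reflections $x_i\mapsto-1-x_i$. Let $p$ be the convolution of these charges with $\mathcal G$. It takes symmetric tensor values and is invariant under these reflections and under permutations of the coordinates.

Define the blocks of $K$ by
$$K(i,j,k)=-3\Delta_1p(i,j,k),\qquad 0\le i,j,k<N.$$
Then $\operatorname{Sym}K=-\Delta p=f$ on this cube.

Let $U(x)=p(x-\mathbf i)-p(x)$. Reflection invariance gives $U(0,j,k)=0$. Therefore
$$U(n,j,k)=-\sum_{0\le i<n}\Delta_1p(i,j,k),\qquad \|Z_n\|_2^2=18\sum_{0\le j,k<N}|U(n,j,k)|^2. \tag{27}$$

*Pointwise bounds.* For $x=(n,j,k)$ with nonnegative coordinates, let $r=\max(|j-n|,|k-n|)$. This is comparable to $|\Pi x|$. Each of the eight charges with index $m$ is at distance at least $c(r+|m-n|)$ from $x$. Summing (26) over $m$ gives
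$$|\Delta_1p(x)|\le\frac C{(1+r)^2},\qquad |U(x)|\le\frac C{1+r}. \tag{28}$$
For fixed $n$, at most $8r$ pairs $(j,k)$ correspond to a given $r\ge1$. Thus $|K|^2\le CN$.

*First estimate.* We may assume $n\ge1$. If $r>n$, then $\max(j,k)=n+r$. By (27) and (28), $|U(x)|\le Cn/r^2$ there. This region and the point $r=0$ contribute $O(1)$ to the sum of squares in (27).

If $1\le r\le n$, we simplify $U(x)$ in four steps.

1. The seven reflected charges with index $m$ are at distance at least $c(n+m)$ from $x$. Discarding all reflected charges costs $O(1/n)$.
2. Since $|\Gamma_m-\Gamma_n|\le C|m-n|/N$, replacing each $\Gamma_m$ by $\Gamma_n$ costs $O(N^{-1}\ln(2N/r))$.
3. Extending the sum to all $m\in\mathbb Z$ costs $O(1/n)$.
4. Using (26) and replacing the sum by an integral costs $O(r^{-2})$.

With $y=\Pi x$, what remains is
$$\Gamma_n\int_{\mathbb R}\frac{y_1+s}{4\pi(|y|^2+3s^2)^{3/2}}\,ds=\frac{\Gamma_n}{2\sqrt3\,\pi}\,\frac{y_1}{|y|^2}.$$
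The squares of the four errors have a bounded sum over $(j,k)$, because
$$\sum_{r=1}^nr\Big(\frac1{n^2}+\frac{\ln^2(2N/r)}{N^2}+\frac1{r^4}\Big)\le C.$$
The first estimate now follows from (25), (27) and the triangle inequality in $\ell^2$, since
$$18\cdot\frac1{12\pi^2}\cdot\frac{2\pi}{\sqrt3}=\frac{\sqrt3}\pi.$$

*Second estimate.* We have $r\ge\frac13(|n-j|+|j-k|)$. By (28),
$$\sum_{n\le N}|U(n,j,k)|\le C\ln\frac{4N}{1+|j-k|}.$$
Consequently,
$$\Big\|\sum_nc_nZ_n\Big\|_2^2\le C\max_n|c_n|^2\sum_{0\le j,k<N}\ln^2\frac{4N}{1+|j-k|}\le CN^2\max_n|c_n|^2.\qquad\square$$

**Proof of Lemma 5.** Let $\varrho=L/\ln L$ and
$$\psi(y)=\max\Big(0,\ \ln\frac{\varrho}{\max(|y|,1)}\Big).$$
Let $\chi:\mathbb R\to[0,1]$ be $\varrho^{-1}$-Lipschitz, equal to $1$ on $[3\varrho,L-3\varrho]$, and zero outside $[2\varrho,L-2\varrho]$. Define
$$q(x)=\chi\Big(\frac{x_1+x_2+x_3}3\Big)\,\psi(\Pi x).$$
This function is invariant under permutations and is supported in $[\varrho,L-\varrho]^3$. Since $q(i,i,i)=\chi(i)\ln\varrho$, its diagonal sum is equivalent to $L\ln L$.

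For $y=\Pi x$,
$$|q(x)-q(x-\mathbf i)|\le|\psi(y)-\psi(y-\Pi\mathbf i)|+\varrho^{-1}\psi(y-\Pi\mathbf i).$$
The second term has bounded $\ell^2(\mathbb T)$ norm, because $\sum_{\mathbb T}\psi^2\le C\varrho^2$.

The first term is bounded for $|y|<2$ and vanishes for $|y|>\varrho+1$. In between, it is at most $|y_1|/|y|^2+C/|y|^2$, since $\psi$ is a $1$-Lipschitz function of $\ln|y|$. By (25), its $\ell^2(\mathbb T)$ norm is at most $\big(\frac{2\pi}{\sqrt3}\ln L\big)^{1/2}+C$. These bounds hold on each plane $\{x_1=i\}$, which proves the lemma. □
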